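# The Price of Zero Delay for Continuous-Time Vector Gauss–Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-dimensional continuous-time Gauss–Markov process tracked by a Kalman–Bucy filter, with the sensor chosen to minimize the mutual information rate under a mean-square distortion constraint. Tanaka, Skoglund and Ugrinovskii computed the minimum $R(D)$ by semidefinite programming. We ask how far $R(D)$ can exceed Shannon's rate–distortion function $R_{\rm Sh}(D)$, which allows unlimited delay. We show that $R(D)\le 4n^2R_{\rm Sh}(D)$ for every source, stable or not, and every $D$. If an optimal sensor has rank $r\ge1$, the factor improves to $4(n-r+1)^2$. These constants are best possible for all $n$ and $r$. Nonlinear sensors do not reduce the constant $4n^2$, and for some sources every zero-delay code pays nearly this factor or more.

## I. Introduction

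In this paper, we compare two ways of reproducing an $n$-dimensional Gauss–Markov process within mean-square error $D$. The first works in real time, using a memoryless Gaussian sensor and a Kalman–Bucy filter. Tanaka et al. [1] showed that the least information rate $R(D)$ of such a scheme is the value of a semidefinite program. The second may inspect the whole trajectory, and its least information rate is Shannon's function $R_{\rm Sh}(D)$. A change of time scale multiplies both rates by the same number, so the natural measure of loss is their ratio. For the Wiener process, $R(D)=1/(2D)$ and $R_{\rm Sh}(D)=2/(\pi^2D)$ [2], and the ratio is $\pi^2/4$. We prove that, over all $n$-dimensional sources and all distortion levels,

$$\sup\frac{R(D)}{R_{\rm Sh}(D)}=4n^2 .$$

More precisely, the supremum over instances having an optimal sensor of rank $r$ is $4(n-r+1)^2$. The worst-case loss therefore depends only on the number of state directions that the optimal sensor leaves unmeasured.

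Gorbunov and Pinsker introduced the nonanticipative rate–distortion function [3] and evaluated it for Gaussian Markov sources [4]. They also described stationary Gaussian processes for which it agrees with Shannon's function as $D\to0$ [5]. For scalar stationary Gaussian sources in discrete time, Zamir et al. [6] observed that causality costs at most half a bit per sample, and Derpich and Østergaard [7] obtained finer additive bounds. Stavrou et al. [8] studied the same difference for Gauss–Markov models. A fixed loss per sample gives no information when the sampling period tends to zero.

In continuous time, Tanaka et al. [9] extended [1] to time-varying gains, and Cuvelier et al. [10] used $R(D)$ to bound the bit rates of event-based encoders from below. We are not aware of an earlier bound on $R(D)/R_{\rm Sh}(D)$ that holds for all sources of a given dimension.

Our proof starts from the observation that the filtering error system of an optimal sensor has a largest Hankel singular value of multiplicity at least $r$. Glover's all-pass completion [11] and the twice-the-sum bound of Enns and Glover [11], [12] then give a bounded anticausal correction to the source. An integral inequality turns the bound on this correction into a bound on the rate, with no loss in the constant. The extremal sources are built from the standard example for the twice-the-sum bound [13, Ch. 7]. Hardy-space optimality conditions have been used before in related problems, by Kim [14] for feedback capacity and by Johannesson et al. [15] for linear source–channel coding.

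Section II defines the two rates, and Section III proves the upper bound. Section IV proves sharpness and applies it to zero-delay source coding. Section V concludes. Two approximation arguments are left to the Appendix.

*Notation:* Logarithms are natural. The Frobenius and spectral norms of a matrix are $|\cdot|$ and $\|\cdot\|$. Rational matrices have real coefficients. A proper rational matrix is *stable* if all its poles lie in $\operatorname{Re}s<0$, and *antistable* if they all lie in $\operatorname{Re}s>0$. We write $F^*(s)=F(-s)^\top$, $\|F\|_\infty=\sup_\omega\|F(i\omega)\|$, and

$$\langle f\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}f(i\omega)\,d\omega .$$

Pointwise relations are understood on the imaginary axis, with finitely many exceptions.

## II. Problem Formulation

As in [1], the source and the sensor are

$$dX_t=AX_t\,dt+B\,dW_t,\qquad dY_t=CX_t\,dt+dV_t,$$

with $X_0=Y_0=0$. Here $W$ and $V$ are independent standard Wiener processes, $A,B\in\mathbb R^{n\times n}$, $(A,B)$ is controllable, and $(A,C)$ is detectable. Only $C^\top C$ affects performance, so a sensor of rank $r\ge 1$ will be written as an $r\times n$ matrix. The distortion of a reproduction $\hat X$ is

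$$\rho_T=\int_0^T\mathbb E|X_t-\hat X_t|^2dt .$$

We set

$$G(s)=(sI-A)^{-1}B,\qquad h=\sum_j\max\{\operatorname{Re}\lambda_j(A),0\}.$$

### A. Minimum-information sensors

Let $P\succ0$ solve

$$AP+PA^\top+BB^\top=PC^\top CP. \tag{1}$$

Put $L=PC^\top$. Then $A_c=A-LC$ is Hurwitz. The Kalman–Bucy estimate has error covariance $P_t\preceq P$, and $P_t\to P$. By Duncan's theorem [16], both $I(X_0^T;Y_0^T)/T$ and $I(X_0^T;\hat X_0^T)/T$ tend to $\frac12\operatorname{Tr}(CPC^\top)$.

Let $R(D)$ be the least such rate subject to $\operatorname{Tr}P\le D$, where $D>0$. By [1, Theorem 2] and its derivation,

$$\begin{aligned}R(D)=\min_{P\succ0}\ &\operatorname{Tr}A+\tfrac12\operatorname{Tr}(B^\top P^{-1}B)\\ \text{s.t. }\ &AP+PA^\top+BB^\top\succeq0,\quad \operatorname{Tr}P\le D,\end{aligned} \tag{2}$$

optimal sensors exist, and they are exactly those related by (1) to a minimizer of (2).

### B. Bode integrals

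By Cauchy's theorem, $\langle f\rangle=0$ if $f$ is stable and $f(s)=O(s^{-2})$ at infinity. For a square stable $F$ with $F(\infty)=I$, define

$$J(F)=\lim_{s\to\infty}s\operatorname{Tr}(I-F(s)).$$

Then

$$\langle\operatorname{Tr}(2I-F-F^*)\rangle=J(F), \tag{3}$$

$$\langle-\log|\det F|^2\rangle=J(F)-2\sum_z\operatorname{Re}z, \tag{4}$$

where $z$ runs over the zeros of $\det F$ in $\operatorname{Re}s>0$, with multiplicity. For (3), apply Cauchy's theorem to $\operatorname{Tr}(I-F)-J(F)/(s+1)$. Equation (4) is Bode's integral for $\det F$.

For a given sensor, define the stable matrices

$$G_c=(sI-A_c)^{-1}B,\quad \Psi=(sI-A_c)^{-1}L,\quad \Phi=CG_c,\quad Z=I-C\Psi .$$

The matrix inversion and determinant lemmas give

$$G=G_c+\Psi Z^{-1}\Phi,\qquad \det Z=\frac{\det(sI-A)}{\det(sI-A_c)}. \tag{5}$$

We have $J(Z)=\operatorname{Tr}(CPC^\top)$, and (1) gives Kalman's return-difference identity $(Z^*Z)^{-1}=I+CGG^*C^\top$. Thus (4) yields the known formula (cf. [17])

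$$\operatorname{Tr}(CPC^\top)-2h=\langle-\log|\det Z|^2\rangle=\langle\log\det(I+CGG^*C^\top)\rangle. \tag{6}$$

### C. Reproduction with unlimited delay

Shannon's rate–distortion function is

$$R_{\rm Sh}(D)=\limsup_{T\to\infty}\frac1T\inf\{I(X_0^T;\hat X_0^T):\rho_T\le DT\},$$

where no causality is required of $\hat X$. Since $P_t\preceq P$, we have $R_{\rm Sh}(D)\le R(D)$.

Let $\ell(x)=x$ for $0\le x\le1$ and $\ell(x)=1+\log x$ for $x>1$. We use reverse water-filling in the following form.

**Theorem 1.** For every $D>0$,

$$2R_{\rm Sh}(D)=2h+\sup_{t>0}\big\{\langle\operatorname{Tr}\ell(tG^*G)\rangle-tD\big\}. \tag{7}$$

In particular, $R_{\rm Sh}(D)\ge h$.

The stationary case goes back to Kolmogorov [18], and the term $h$ is familiar in discrete time [19]. Appendix A gives a proof for arbitrary $A$.

Our problem is to find the least constant $c_n$ such that $R(D)\le c_nR_{\rm Sh}(D)$ for all $n$-dimensional sources and all $D$.

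## III. Main Result

Fix an optimal sensor $C$ of rank $r\ge1$ and its covariance $P$. The convex program (2) is strictly feasible. Indeed, for the sensor $\sqrt\gamma I$, the left side of (1) is $\gamma P_\gamma^2\succ0$, and taking traces shows that $P_\gamma\to0$ as $\gamma\to\infty$. Hence there are multipliers $\Lambda\succeq0$ and $\lambda\ge0$ with

$$A^\top\Lambda+\Lambda A+P^{-1}BB^\top P^{-1}=\lambda I,\qquad \Lambda L=0,\qquad\lambda(D-\operatorname{Tr}P)=0. \tag{8}$$

Conversely, a feasible sensor satisfying (8) is optimal.

Suppose $\lambda>0$. Multiplying the source by $\sqrt\lambda$ replaces $(B,C,P,D,\Lambda,\lambda)$ by $(\sqrt\lambda B,\,C/\sqrt\lambda,\,\lambda P,\,\lambda D,\,\Lambda/\lambda,\,1)$ and changes neither rate. In Lemmas 1 and 2 we therefore assume $\lambda=1$, so that $\operatorname{Tr}P=D$. Put

$$q=2(n-r)+1,\qquad M=q+1=2(n-r+1).$$

Recall that the Hankel singular values of a stable system are the square roots of the eigenvalues of the product of its Gramians. We need the following facts about them.

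**Theorem 2** (Glover [11, Theorem 6.3 and Section 9]; see also [13, Chs. 7, 8]). Let $\Xi(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$ be a minimal realization of a square stable system, with Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$.

(i) $\|\Xi\|_\infty\le2\sum_j\sigma_j$, and $\sigma_1\le\|\Xi+\mathcal Q\|_\infty$ for every antistable $\mathcal Q$.

(ii) Suppose both Gramians equal $\operatorname{diag}(I_k,\Sigma_2)$, with $k\ge1$ and $\Sigma_2\prec I$ diagonal. Partition the rows of $\mathcal B$ and the columns of $\mathcal C$ accordingly. There is an orthogonal $\mathcal V$ with $\mathcal C_1=\mathcal V\mathcal B_1^\top$. For any such $\mathcal V$, there is a matrix $\hat A$ of the size of $\Sigma_2$, with spectrum in $\operatorname{Re}s>0$, such that $\Xi+\mathcal Q$ is unitary on the imaginary axis, where

$$\mathcal Q=-\mathcal V-(\mathcal C_2\Sigma_2-\mathcal V\mathcal B_2^\top)(sI-\hat A)^{-1}(\Sigma_2^2-I)^{-1}(\Sigma_2\mathcal B_2-\mathcal C_2^\top\mathcal V). \tag{9}$$

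The second term is absent when $\Sigma_2$ is empty.

We apply this theorem to the error system of the optimal filter.

**Lemma 1.** There is an antistable $n\times n$ matrix $Q$ with $\|Q\|_\infty\le q$ such that

$$\begin{bmatrix}G_c+Q&\Psi\\ \Phi&-Z\end{bmatrix} \tag{10}$$

is unitary on the imaginary axis.

*Proof.* Set $S=P^{-1}-\Lambda$. Multiply (1) by $P^{-1}$ on both sides and subtract the first equation in (8). Together with $\Lambda L=0$, this gives

$$A^\top S+SA+I=C^\top C,\qquad SL=C^\top .$$

It follows that

$$\begin{aligned}A_cP+PA_c^\top+BB^\top+LL^\top&=0,\\ A_c^\top S+SA_c+I+C^\top C&=0.\end{aligned} \tag{11}$$

Thus $P$ and $S$ are the Gramians of

$$\Xi(s)=\begin{bmatrix}I\\ C\end{bmatrix}(sI-A_c)^{-1}\begin{bmatrix}B&L\end{bmatrix}.$$

Since $A_c$ is Hurwitz, (11) shows that $S\succ0$, so the realization is minimal. Since $S\preceq P^{-1}$, all Hankel singular values are at most one. Since $PSL=L$ and $L$ has rank $r$, the value one has multiplicity $k\ge r$.

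Choose state coordinates in which $P=S=\operatorname{diag}(I_k,\Sigma_2)$, and let $H$ be the transformed version of the output block $I$. The relations $L=PC^\top$ and $SL=C^\top$ are preserved. They force

$$C=L^\top=\begin{bmatrix}C_1&0\end{bmatrix}.$$

The upper left blocks of the two Gramian equations now give $B_1B_1^\top=H_1^\top H_1$. Hence $H_1=V_0B_1^\top$ for some orthogonal $n\times n$ matrix $V_0$.

Apply Theorem 2(ii) with $\mathcal V=\operatorname{diag}(V_0,I_r)$. The last $r$ columns of $\mathcal B_2$ and the last $r$ rows of $\mathcal C_2$ vanish. Therefore (9) has the form $\operatorname{diag}(Q,-I_r)$, where $Q$ is antistable, has McMillan degree at most $n-k$, and satisfies $Q(\infty)=-V_0$. The unitary matrix $\Xi+\mathcal Q$ is (10).

Finally, $Q^*$ is stable, $G_c^*$ is antistable, and $\|Q^*+G_c^*\|_\infty\le1$. By Theorem 2(i), the Hankel singular values of $Q^*-Q^*(\infty)$ are at most one, and so

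$$\|Q\|_\infty\le1+2(n-k)\le q. \qquad\blacksquare$$

Set $E=G+Q$. By (5), $E$ is the Schur complement of $-Z$ in (10), so $|\det E|\,|\det Z|=1$. Hence (6) gives

$$\langle\log|\det E|^2\rangle=2R(D)-2h. \tag{12}$$

The first block row of (10) and the first equation in (11) give

$$|G_c+Q|^2+|\Psi|^2=n,\qquad\langle|G_c|^2+|\Psi|^2\rangle=\operatorname{Tr}P=D. \tag{13}$$

Call a stable $n\times n$ matrix $F$ *admissible* if

- $F(\infty)=I$ and $\|F\|_\infty\le1$;
- $GF$ is stable;
- the zeros of $\det F$ in $\operatorname{Re}s>0$ are the eigenvalues of $A$ in that half-plane, with multiplicity.

The next lemma is the central estimate.

**Lemma 2.** Every admissible $F$ satisfies

$$D+2R(D)\le\langle|GF|^2\rangle+M^2J(F).$$

*Proof.* Define

$$\tilde F=F(MI-qF)^{-1},\qquad y=I-\tilde F=M(I-F)(MI-qF)^{-1}.$$

In the closed right half-plane $\|F\|\le1$, and hence $\|(MI-qF)^{-1}\|\le1/(M-q)=1$. Thus $\tilde F$ is stable, $\|\tilde F\|_\infty\le1$ and $\tilde F(\infty)=I$. Also, $J(\tilde F)=MJ(F)$, and $\det\tilde F$ has the same right half-plane zeros as $\det F$. From (3), (4) and (12),

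$$\langle\operatorname{Tr}(y+y^*)\rangle=MJ(F),\qquad\langle\log|\det E\tilde F|^2\rangle=2R(D)-MJ(F). \tag{14}$$

We next bound $|E\tilde F|^2$ pointwise. Write

$$w=GF,\qquad e=w+Q,\qquad d=\frac qMw+Q=e-\frac wM.$$

Since $(MI-qF)^{-1}=(I+q\tilde F)/M=I-\frac qMy$, we have

$$E\tilde F=w\Big(I-\frac qMy\Big)+Q(I-y)=e-dy .$$

Let $\Gamma$ be the Hermitian matrix $e^*e-w^*w/M$. Expanding the products gives

$$\Gamma=e^*d+\frac1MQ^*w,\qquad \Gamma-d^*d=\frac1q(d^*d-Q^*Q)\succeq-qI,$$

where the last step uses $\|Q\|_\infty\le q$. Moreover, $yy^*\preceq y+y^*$, because $\tilde F\tilde F^*\preceq I$. Therefore

$$\begin{aligned}|e|^2+\frac2M\operatorname{Re}\operatorname{Tr}(Q^*wy)-|e-dy|^2&=\operatorname{Tr}[\Gamma(y+y^*)]-\operatorname{Tr}(d^*d\,yy^*)\\&\ge\operatorname{Tr}[(\Gamma-d^*d)(y+y^*)]\\&\ge-q\operatorname{Tr}(y+y^*).\end{aligned}$$

Applying $\log x\le x-1$ to the squared singular values of $E\tilde F$, we obtain

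$$\log|\det E\tilde F|^2\le|e|^2+\frac2M\operatorname{Re}\operatorname{Tr}(Q^*wy)-n+q\operatorname{Tr}(y+y^*). \tag{15}$$

Put $\Delta=w+wy/M-G_c$. By (13), the first three terms on the right of (15) sum to

$$|w|^2-|G_c|^2-|\Psi|^2+2\operatorname{Re}\operatorname{Tr}(Q^*\Delta).$$

Both $w$ and $G_c$ equal $B/s+O(s^{-2})$, and $y=O(s^{-1})$. Thus $Q^*\Delta$ is stable and $O(s^{-2})$, and its integral vanishes. Integrating (15) and using (13) and (14) gives

$$2R(D)-MJ(F)\le\langle|w|^2\rangle-D+qMJ(F).$$

Since $M+qM=M^2$, this is the claim. $\blacksquare$

The right side of Lemma 2 is tied to water-filling by the following lemma, proved in Appendix B.

**Lemma 3.** For every $\theta>0$,

$$\inf_{F\text{ admissible}}\big\{\langle|GF|^2\rangle+\theta J(F)\big\}\le\theta\big(2h+\langle\operatorname{Tr}\ell(G^*G/\theta)\rangle\big).$$

We can now compare the two rates.

**Theorem 3.** Let $(A,B)$ be controllable and $D>0$. If an optimal sensor at distortion $D$ has rank $r\ge1$, then

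$$R_{\rm Sh}(D)\le R(D)\le4(n-r+1)^2R_{\rm Sh}(D).$$

In all cases, $R(D)\le4n^2R_{\rm Sh}(D)$.

*Proof.* The first inequality was noted in Section II-C. If the zero sensor is optimal, then $R(D)=0$ and there is nothing to prove.

Suppose $\lambda=0$ in (8). Then $P$ remains optimal for every larger distortion level, so $R(D)$ is at most the rate of any sensor. Taking the sensor $\sqrt\gamma I$ in (6) and letting $\gamma\to0$ gives $R(D)\le h\le R_{\rm Sh}(D)$.

Otherwise, normalize $\lambda=1$. Lemma 2, Lemma 3 with $\theta=M^2$, and (7) with $t=M^{-2}$ give

$$D+2R(D)\le M^2\big(2h+\langle\operatorname{Tr}\ell(G^*G/M^2)\rangle\big)\le D+2M^2R_{\rm Sh}(D).$$

Hence $R(D)\le M^2R_{\rm Sh}(D)$. $\blacksquare$

## IV. Application

We now show that the constants in Theorem 3 cannot be lowered, and that the factor $4n^2$ also constrains nonlinear sensors and zero-delay codes.

Call a jointly measurable reproduction $\hat X$ *causal* if each $\hat X_t$ is independent of $(W_u-W_t)_{u\ge t}$. Let $R_{\rm c}(D)$ be the infimum of $\limsup I(X_0^T;\hat X_0^T)/T$ over causal reproductions with $\limsup\rho_T/T\le D$. This class contains the general causal reproductions of [1, Section IV], whose least information rate is denoted there by $R^*(D)$. It also contains the outputs of zero-delay source codes, whose least entropy rate is denoted by $R_{\sf ZDSC}(D)$. As entropy bounds mutual information,

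$$R_{\rm c}(D)\le R^*(D)\le R(D),\qquad R_{\rm c}(D)\le R_{\sf ZDSC}(D). \tag{16}$$

**Lemma 4.** Let $A$ be Hurwitz and $B$ invertible. Let $\sigma$ be the largest Hankel singular value of $G$, and let $D_{\max}=\langle|G|^2\rangle$. Then

$$2\sigma^2R_{\rm c}(D)\ge D_{\max}-D .$$

*Proof.* Theorem 2(ii), applied to a balanced realization of $G/\sigma$, gives an antistable $Q_0$ with $\|G+Q_0\|_\infty=\sigma$. For $\nu>0$, put $K_\nu=\nu(\nu I-A)^{-1}$. Then

$$\frac{\nu}{\nu-s}(G+Q_0)=K_\nu G+\frac{K_\nu B+\nu Q_0}{\nu-s}.$$

This function has norm at most $\sigma$ on the imaginary axis, and its last term is antistable and strictly proper. Let $k_\nu$ be the inverse Fourier transform of the whole function. For $0\le t\le T$, set

$$\tilde X_t=\int_0^Tk_\nu(t-u)\,dW_u=K_\nu X_t+\int_t^Tk_\nu(t-u)\,dW_u .$$

This is a centered Gaussian element of $L^2([0,T];\mathbb R^n)$ whose covariance operator has norm at most $\sigma^2$. It is a function of $X_0^T$, because $B$ is invertible.

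Let $\hat X$ be causal with $\rho_T<\infty$. Write $(\cdot,\cdot)$ for the $L^2$ inner product, and put

$$\varphi=\frac{2(\tilde X,\hat X)-(\hat X,\hat X)}{2\sigma^2}.$$

Under the product of the marginal laws of $\tilde X$ and $\hat X$, the covariance bound gives $\mathbb Ee^\varphi\le1$. The Donsker–Varadhan inequality and data processing therefore give, under the joint law,

$$\mathbb E\varphi\le I(X_0^T;\hat X_0^T).$$

By causality, $\mathbb E(\tilde X,\hat X)=\mathbb E(K_\nu X,\hat X)$. Letting $\nu\to\infty$, so that $K_\nu\to I$, we find

$$\mathbb E(X,X)-\rho_T\le2\sigma^2I(X_0^T;\hat X_0^T).$$

Divide by $T$ and use $\mathbb E(X,X)/T\to D_{\max}$. $\blacksquare$

**Theorem 4.** Let $n\ge1$ and $0<\epsilon<1$.

(i) There are an $n$-dimensional source, with $A$ Hurwitz and $B$ invertible, and a level $D$ such that

$$R_{\rm c}(D)\ge(4n^2-\epsilon)R_{\rm Sh}(D)>0.$$

(ii) For each $1\le r\le n$, there are such a source, a level $D$, and an optimal sensor of rank $r$ for which

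$$R(D)\ge\big(4(n-r+1)^2-\epsilon\big)R_{\rm Sh}(D)>0.$$

*Proof.* (i) Consider any source as in Lemma 4, and let $x_j(\omega)$ be the eigenvalues of $G^*G$. For $0<\theta<\|G\|_\infty^2$, take $D=\langle\sum_j\min\{x_j,\theta\}\rangle$. The concave function of $t$ in (7) is stationary at $t=1/\theta$. Thus

$$0<2R_{\rm Sh}(D)=\Big\langle\sum_j\log^+\frac{x_j}\theta\Big\rangle\le\frac{D_{\max}-D}\theta .$$

By Lemma 4, $R_{\rm c}(D)/R_{\rm Sh}(D)\ge\theta/\sigma^2$. It suffices to find sources with $\|G(0)\|/\sigma$ arbitrarily close to $2n$.

For $a>1$, let

$$A_0=-\operatorname{diag}(a,a^2,\dots,a^n),\qquad b=(a^{1/2},a,\dots,a^{n/2})^\top .$$

Let $e_1$ be the first unit vector. The matrix $H=e_1b^\top+\eta I$ is invertible for $\eta>0$. Take $A=HA_0H^{-1}$ and $B=HH^\top$, so that

$$G=H(sI-A_0)^{-1}H^\top .$$

As $\eta\to0$, we have $G(0)\to n\,e_1e_1^\top$. Both Gramians of this last realization tend to the matrix with entries $a^{(i+j)/2}/(a^i+a^j)$, which in turn tends to $I/2$ as $a\to\infty$. Choosing $a$ large and then $\eta$ small makes $\|G(0)\|/\sigma$ arbitrarily close to $2n$.

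(ii) Put $m=n-r+1$, and apply (i) in dimension $m$ with $\epsilon/2$. Let $D_0$ be the resulting distortion level, and let $R_0$ and $R_{{\rm Sh},0}$ be the values of $R$ and $R_{\rm Sh}$ there. Since $R_0>0=h$, the proof of Theorem 3 shows that $\lambda>0$. Normalize $\lambda=1$.

Append $r-1$ independent copies of the scalar source $dx=-\delta x\,dt+4\delta\,dw$, each with sensor gain $1/\sqrt2$. Each copy has error variance $4\delta$ and rate $\delta$, and satisfies (8) with $\Lambda=0$ and $\lambda=1$. The block-diagonal sensor therefore satisfies (8) at $D=D_0+4(r-1)\delta$. It is optimal and has rank at least $r$. Reproducing the blocks separately bounds Shannon's function, so

$$R(D)=R_0+(r-1)\delta,\qquad R_{\rm Sh}(D)\le R_{{\rm Sh},0}+(r-1)\delta .$$

Theorem 3 gives $R_{\rm Sh}(D)>0$, and for small $\delta$ the ratio is at least $4m^2-\epsilon$. This exceeds $4(m-1)^2$, so Theorem 3 also rules out a rank greater than $r$. $\blacksquare$

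By (16) and Theorems 3 and 4, each of $R/R_{\rm Sh}$, $R^*/R_{\rm Sh}$ and $R_{\rm c}/R_{\rm Sh}$ has supremum exactly $4n^2$. This conclusion does not depend on the equality $R^*=R$ conjectured in [1]. For the sources in Theorem 4(i), we also have

$$R_{\sf ZDSC}(D)\ge(4n^2-\epsilon)R_{\rm Sh}(D).$$

For codes this is a lower bound only, since Theorem 3 concerns mutual information and does not bound the entropy of codewords.

The growth with $n$ relies on comparing the two rates at the same distortion. Since $\log(1+x)\le\ell(x)$, equations (6) and (7) show that the sensor $\sqrt\gamma I$, whose rate is $\frac\gamma2\operatorname{Tr}P_\gamma$, satisfies

$$\gamma\operatorname{Tr}P_\gamma\le2R_{\rm Sh}(D)+\gamma D .$$

When $R_{\rm Sh}(D)>0$, the choice $\gamma=2R_{\rm Sh}(D)/(\alpha D)$ gives $R((1+\alpha)D)\le(1+1/\alpha)R_{\rm Sh}(D)$ for every $\alpha>0$. This elementary bound is free of $n$, but it diverges as $\alpha\to0$. Theorems 3 and 4 give the exact constant at $\alpha=0$.

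## V. Conclusion

We determined how much information rate can be lost by reproducing a continuous-time Gauss–Markov process without delay. At equal distortion, the worst-case factor is $4n^2$, and it is $4(n-r+1)^2$ when an optimal sensor has rank $r$. In particular, it is four for full-rank optimal sensors in every dimension. Our extremal sources use widely separated time scales. It remains to find the worst case when the time scales are comparable or the process noise is isotropic, and to decide whether the same constants hold in discrete time.

## Appendix

### A. Proof of Theorem 1

Let $\kappa_j=\kappa_j(T)$ be the eigenvalues of the covariance operator of $X_0^T$, and define

$$g_T(t)=\frac1T\sum_j\ell(t\kappa_j),\qquad g(t)=2h+\langle\operatorname{Tr}\ell(tG^*G)\rangle .$$

By Kolmogorov's formula [18], the least mutual information subject to $\rho_T\le DT$ is $\frac12\sum_j\log^+(\kappa_j/\theta)$, where $\sum_j\min\{\kappa_j,\theta\}=DT$. It is zero if $DT\ge\sum_j\kappa_j$. Differentiation in $t$ shows that in both cases it equals $\frac T2\sup_{t>0}\{g_T(t)-tD\}$.

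We first prove that $g_T\to g$ pointwise. For the sensor $\sqrt\gamma I$, the Karhunen–Loève expansion gives $2I(X_0^T;Y_0^T)=\sum_j\log(1+\gamma\kappa_j)$. By (6),

$$\frac1T\sum_j\log(1+\gamma\kappa_j)\longrightarrow2h+\langle\log\det(I+\gamma G^*G)\rangle\qquad(\gamma>0). \tag{17}$$

With $x_j(\omega)$ the eigenvalues of $G^*G$, define finite measures on the compact interval $[0,\infty]$ by

$$\mu_T=\frac1T\sum_j\log(1+\kappa_j)\,\delta_{\kappa_j},\qquad \mu=2h\,\delta_\infty+\Big\langle\sum_j\log(1+x_j)\,\delta_{x_j}\Big\rangle .$$

The function $f_\gamma(x)=\log(1+\gamma x)/\log(1+x)$ is continuous on $[0,\infty]$, with endpoint values $\gamma$ and $1$. Equation (17) says that $\int f_\gamma\,d\mu_T\to\int f_\gamma\,d\mu$. Taking $\gamma=1$ shows that the masses stay bounded.

Let $\xi$ be the difference between a weak limit point of $\mu_T$ and $\mu$. Then $\int f_\gamma\,d\xi=0$ for all $\gamma>0$. Differentiating in $\gamma$ gives

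$$\xi(\{0\})+\int_{(0,\infty)}\frac1{\gamma+1/x}\,\frac{\xi(dx)}{\log(1+x)}=0 .$$

This is justified because the integrand is uniformly bounded for $\gamma$ bounded away from zero. Letting $\gamma\to\infty$ gives $\xi(\{0\})=0$. Uniqueness of the Stieltjes transform, in the variable $1/x$, then shows that $\xi$ vanishes on $(0,\infty)$. Its total mass is zero, so $\xi=0$.

Hence $\mu_T\to\mu$ weakly. The function $\ell(tx)/\log(1+x)$ is continuous on $[0,\infty]$ and equals one at infinity. Integrating it gives $g_T(t)\to g(t)$.

It remains to pass to the supremum. The functions $g_T$ are nonnegative, nondecreasing and concave, so the convergence is uniform on compact subsets of $(0,\infty)$. By dominated convergence, $g(t)/t\to0$ as $t\to\infty$. Choose $t_1$ with $g(t_1)<t_1D$. For large $T$, concavity gives $g_T(t)<tD$ for all $t\ge t_1$. These values of $t$ can be ignored, since the supremum is nonnegative. By monotonicity, omitting $0<t<t_0$ changes the supremum by at most $t_0D$. The same statements hold for $g$. Thus the suprema converge, which proves (7). $\blacksquare$

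### B. Proof of Lemma 3

We construct a rational version of the classical cutoff of a Hardy-space function by an outer factor.

The function $p_0(x)=\max\{1/\theta-1/x,\,0\}$ is continuous on $[0,\infty]$. Given $0<\epsilon<1$, the Weierstrass approximation theorem provides a polynomial $p$ in $1/(1+x)$ with $p_0+\epsilon\le p\le p_0+2\epsilon$. Define the rational matrix

$$N=I+G^*p(GG^*)G=I+G^*G\,p(G^*G).$$

By controllability, there is a $K$ such that $A-BK$ is Hurwitz. Put

$$G_0=(sI-A+BK)^{-1}B,\qquad F_0=I-KG_0 .$$

Both are stable, $GF_0=G_0$, and $\det F_0=\det(sI-A)/\det(sI-A+BK)$. The matrix

$$F_0^*NF_0=F_0^*F_0+G_0^*\,p(GG^*)\,G_0$$

is bounded on the imaginary axis and equals $I$ at infinity. It is uniformly positive definite there, because $p\ge\epsilon$ and $F_0+KG_0=I$. By rational spectral factorization [13, Ch. 13], it equals $\Theta^*\Theta$, where $\Theta$ and $\Theta^{-1}$ are stable and $\Theta(\infty)=I$.

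Let $F=F_0\Theta^{-1}$. Then $FF^*=N^{-1}\preceq I$, $GF=G_0\Theta^{-1}$ is stable, and $\det F$ has the required zeros. Thus $F$ is admissible. By (4), $J(F)=2h+\langle\log\det N\rangle$. Hence

$$\langle|GF|^2\rangle+\theta J(F)=2\theta h+\Big\langle\sum_j\Big[\frac{x_j}{1+x_jp(x_j)}+\theta\log\big(1+x_jp(x_j)\big)\Big]\Big\rangle .$$

As $\epsilon\to0$, each bracket tends to $\theta\ell(x_j/\theta)$. It is bounded by a constant multiple of $\log(1+x_j)$, uniformly in $\epsilon$, and $\langle\log\det(I+G^*G)\rangle$ is finite by (6). Dominated convergence completes the proof. $\blacksquare$

## References

[1] T. Tanaka, M. Skoglund, and V. Ugrinovskii, "Optimal sensor design and zero-delay source coding for continuous-time vector Gauss–Markov processes," arXiv:1709.03026, 2017.

[2] T. Berger, "Information rates of Wiener processes," *IEEE Trans. Inf. Theory*, vol. 16, no. 2, pp. 134–139, 1970.

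[3] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Probl. Inf. Transm.*, vol. 9, no. 3, pp. 184–191, 1973.

[4] A. K. Gorbunov and M. S. Pinsker, "Prognostic epsilon entropy of a Gaussian message and a Gaussian source," *Probl. Inf. Transm.*, vol. 10, no. 2, pp. 93–109, 1974.

[5] A. K. Gorbunov and M. S. Pinsker, "Asymptotic behavior of nonanticipative epsilon-entropy for Gaussian processes," *Probl. Peredachi Inf.*, vol. 27, no. 4, pp. 100–104, 1991.

[6] R. Zamir, Y. Kochman, and U. Erez, "Achieving the Gaussian rate–distortion function by prediction," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, pp. 3354–3364, 2008.

[7] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate–distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3131–3152, 2012.

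[8] P. A. Stavrou, C. K. Kourtellaris, and C. D. Charalambous, "Information nonanticipative rate distortion function and its applications," arXiv:1405.1593, 2014.

[9] T. Tanaka, V. Zinage, V. Ugrinovskii, and M. Skoglund, "Continuous-time channel gain control for minimum-information Kalman–Bucy filtering," arXiv:2202.02880, 2022.

[10] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss–Markov processes," arXiv:2309.06504, 2023.

[11] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, no. 6, pp. 1115–1193, 1984.

[12] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," in *Proc. 23rd IEEE Conf. Decision and Control*, 1984, pp. 127–132.

[13] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

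[14] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 57–85, 2010.

[15] E. Johannesson, A. Rantzer, B. Bernhardsson, and A. Ghulchak, "Optimal linear joint source-channel coding with delay constraint," arXiv:1203.6318, 2012.

[16] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, no. 1, pp. 215–220, 1970.

[17] S. Fang, H. Ishii, J. Chen, and K. H. Johansson, "A frequency-domain characterization of optimal error covariance for the Kalman–Bucy filter," arXiv:1807.08604, 2018.

[18] A. N. Kolmogorov, "On the Shannon theory of information transmission in the case of continuous signals," *IRE Trans. Inf. Theory*, vol. 2, no. 4, pp. 102–108, 1956.

[19] T. Hashimoto and S. Arimoto, "On the rate-distortion function for the nonstationary Gaussian autoregressive process," *IEEE Trans. Inf. Theory*, vol. 26, no. 4, pp. 478–480, 1980.
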